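# Global Optimality of Multi-Inverter Voltage Support: A Factor-of-Two Threshold for Shunt-Free Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globally optimal dynamic voltage support (DVS) of one inverter under current and active power limits is known. A plant, however, contains many inverters, joined by lines with different R/X ratios. We ask when global optimality survives in such a plant. The model is a steady-state network of series impedances, without shunts, upper voltage limits, line ratings or angle limits. The answer depends on the loss angles arctan(R/X) of the lines and the grid. If the network is radial and these angles differ by at most a factor of two, a semidefinite relaxation is exact for every sag depth and every continuous nondecreasing objective of the voltage magnitudes. A feeder without branches needs no condition. The factor is sharp: on any angle interval whose endpoints have a larger ratio, maximizing the lowest or the mean-square inverter voltage is weakly NP-hard, even for units that are identical in per unit. On meshed networks, any nonzero spread of angles gives the same hardness. For a star of identical units, we also determine exactly when the aggregated single-inverter solution is optimal for all ratings and limits.

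## I. Introduction

Inverter-based resources are expected to raise their voltage during a grid fault, with limited current and limited active power. Guo, Pal and Jabr [1] solved this nonconvex problem for one inverter behind a Thévenin impedance. The optimum is unique and has three stages: the current limit binds (S1), both limits bind (S2), or the power limit binds (S3). Later work gave a model-free implementation [2] and treated voltage unbalance [3]. Streitmatter, Joswig-Jones and Zhang [4], [5] proved that the active powers and squared voltages attainable by one current-limited inverter form a convex set. For networks, [5] proves that locally optimizing controllers have a Nash equilibrium.

A second body of work concerns exact relaxations of optimal power flow [6]–[10]. Its standard conditions for radial networks require suitable injection bounds to be inactive, or they restrict reverse flows or line angles. They are not designed for a deep sag, in which voltages are low and inverters export at their current limits. Dymarsky and Turitsyn [11] proved convexity of the solvability set of trees with a uniform R/X ratio. On the negative side, power flow feasibility is NP-hard on trees with fixed voltage magnitudes [12].

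These works leave two questions about the program of [1] open:

- A plant of identical units is usually represented by one inverter. Is the optimum of that inverter optimal for the plant?
- How much may the R/X ratios differ before the global optimum becomes intractable?

We answer both within the model of Section II.

- Firstly, for a star of identical units, aggregation is always optimal if and only if adding the grid impedance does not increase the series conductance. Otherwise, there are limits for which identical units must act differently.
- Secondly, we prove exactness of a semidefinite relaxation on radial networks under a condition on impedance angles alone. The condition is independent of the sag depth and the inverter limits, and it is void on a path.
- Lastly, we show that a factor of two between loss angles is the exact boundary between polynomial time and weak NP-hardness on radial networks. No such margin exists on meshed networks.

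Section II states the problem, and Section III examines aggregation. Section IV contains the main results. Sections V and VI give a sparse implementation and an example. All proofs are in the appendices.

## II. Problem Statement

### A. System Configuration

The network is connected and has buses $0,\dots,n$. Bus 0 is the grid source, with voltage $V_g>0$ during the sag. Its only neighbor is bus 1, the point of common coupling (PCC), and the line between them is the grid impedance. Inverter $k\in\{1,\dots,N\}$ is located at bus $b(k)\ge1$. A bus may carry several inverters or none.

All quantities are positive-sequence phasors in per unit. A superscript $*$ denotes complex conjugation.

### B. Inverter Modeling

Inverter $k$ injects the current $I_k$ and the active power $P_k=\operatorname{Re}(V_{b(k)}I_k^*)$, subject to

$$|I_k|\le \overline I_k,\qquad \underline P_k\le P_k\le\overline P_k. \tag{1}$$

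As in [1], $\overline I_k>0$ and $\underline P_k\le0<\overline P_k$, and the limits apply on the network side of the unit's filter and transformer.

### C. Network Modeling

Every line is a series impedance $z=r+jx$ with $r,x>0$. There are no shunts or loads, other than those absorbed in the grid equivalent. The *loss angle* of an impedance is

$$\delta(z):=\arctan(r/x)=90^\circ-\arg z .$$

With $(Z_{iu})$ the bus impedance matrix relative to bus 0,

$$V_i=V_g+\sum_k Z_{i,b(k)}I_k,\qquad v_i:=|V_i|^2. \tag{2}$$

In a radial network, $Z_{iu}$ is the impedance shared by the paths from bus 0 to $i$ and to $u$. Thus $Z_u:=Z_{uu}$ is the short-circuit impedance at $u$, and $Z_0=0$. "Below" means farther from the source, and line $e$ joins bus $e$ to its parent. We assume that every terminal bus other than bus 0 carries an inverter, since a branch without one carries no current.

### D. Voltage Support Problem

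The network version of the optimal DVS problem is

$$\textbf{n-ODVS:}\qquad \max_{I\in\mathbb C^N}\ \Phi(v_1,\dots,v_n)\quad\text{s.t. (1), (2)},$$

where $\Phi$ is continuous and nondecreasing in each argument. The principal cases are

$$\Phi_w=\sum_i w_iv_i\quad(w\ge0,\ w\ne0),\qquad \Phi_{\min}=\min_k v_{b(k)} .$$

The first includes the PCC objective $v_1$ of [1]. The second decides whether all inverters can stay above a trip threshold.

Every feasible point is a synchronous steady state, whose existence is what the stability constraint of [1] expresses. We impose no upper voltage limits, line ratings or angle limits, and we make no claim about controller dynamics. In complexity statements, the data (with $\overline I_k^2$ in place of $\overline I_k$) and a tolerance $\varepsilon$ are rationals written in binary. The task is to compute the optimal value within $\varepsilon$.

## III. Revisiting the Aggregated Inverter

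### A. Preliminaries

A *uniform star* has units with ratings $m_k>0$, where $\sum_k m_k=1$. Unit $k$ is joined to the PCC by the impedance $z/m_k$ and has the limits $m_k\overline I$, $m_k\underline P$, $m_k\overline P$. The units are therefore identical on their own bases.

Let $z_g$ be the grid impedance and put $I_k=m_ki_k$. Indexing terminal voltages by $k$ and writing $U$ for the PCC voltage,

$$V_k=U+zi_k,\qquad U=V_g+z_gJ,\qquad J=\sum_k m_ki_k. \tag{3}$$

We consider $\Phi_{\min}$ and the mean-square voltage $\Phi_{\rm ms}=\sum_k m_k|V_k|^2$. Aggregation forces all $i_k$ to be equal. This gives one inverter behind $Z:=z+z_g$, which is the setting of [1].

### B. (Sub)optimality Analysis

The relevant condition is

$$\mathrm{C1:}\qquad \operatorname{Re}\frac1{z+z_g}\le\operatorname{Re}\frac1z .$$

*Theorem 1:* Fix $z$, $z_g$, $V_g$, and let the objective be $\Phi_{\rm ms}$ or $\Phi_{\min}$.

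1. If C1 holds, every uniform star has a global optimum with all $i_k$ equal, whatever its size, ratings and limits.
2. If C1 fails, there are limits and a number of equally rated units for which no global optimum has all $i_k$ equal.

*Theorem 2:* Fix rational data $z$, $z_g$, $V_g$ that violate C1. For each of the two objectives, there are fixed per-unit limits for which n-ODVS on uniform stars is NP-hard. Only the list of ratings and $\varepsilon$ vary.

C1 has a circuit interpretation. Eliminating the PCC joins units $k$ and $l$ by the admittance $m_km_l(1/z-1/Z)$. So C1 fails exactly when this equivalent line has negative conductance. Circulating current between the units can then be profitable.

Theorem 2 reduces from number partitioning, in the spirit of the star construction in [12], but no inverter voltage is constrained here. The hardness is weak, and the hard instances may have line angles above $90^\circ$.

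## IV. Optimal Voltage Support in Networks

### A. Relaxation

Each of $v_i$, $P_k$ and $|I_k|^2$ is affine in $(I,II^H)$. Replacing $II^H$ by a Hermitian matrix $M$ defines $v_i(I,M)$, $P_k(I,M)$ and the relaxation

$$\textbf{SDP:}\qquad \max\ \Phi\big(v(I,M)\big)\quad\text{s.t.}\quad M\succeq II^H,\quad M_{kk}\le\overline I_k^2,\quad \underline P_k\le P_k(I,M)\le\overline P_k .$$

Its feasible set is convex and compact. The point $I=0$, with $M$ a small positive multiple of the identity, is strictly feasible.

### B. Optimality Analysis

In a radial network, let $f$ be the bus nearest to the source that has at least two children. If there is none, let $f$ be the last bus of the path. Define

$$\mathrm{C2:}\qquad \delta(Z_u)\le2\,\delta(z_e)\quad\text{for every bus $u$ at or below $f$ and every line $e$ below $u$.}$$

*Theorem 3:* Let the network be radial and satisfy C2.

1. For the objective $\Phi_w$, the vector $I$ of every SDP optimum $(I,M)$ is a global optimum of n-ODVS. All global optima have the same bus voltage phasors. At each of them, every inverter satisfies $|I_k|=\overline I_k$ or $P_k=\overline P_k$.
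2. For every pair $(I,M)$ with $M\succeq II^H$, there is a current vector $\hat I$ such that, for all $i$ and $k$,
$$P_k(\hat I)=P_k(I,M),\qquad |\hat I_k|^2\le M_{kk},\qquad v_i(\hat I)\ge v_i(I,M). \tag{4}$$
Hence SDP and n-ODVS have the same optimal value for every continuous nondecreasing $\Phi$.

If the active power limits are removed, part 1 holds on every radial network, without C2.

The factor two in C2 cannot be improved.

*Theorem 4:* Fix $0<\delta_-\le\delta_+<90^\circ$. Consider networks whose lines, including the grid impedance, have loss angles in $[\delta_-,\delta_+]$. For the objectives $\Phi_w$ (with $w$ part of the input) and $\Phi_{\min}$, the following hold.

1. On paths, n-ODVS is solvable in polynomial time.
2. On radial networks, it is solvable in polynomial time if $\delta_+\le2\delta_-$, and NP-hard if $\delta_+>2\delta_-$.
3. On meshed networks, it is NP-hard whenever $\delta_+>\delta_-$.

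These results have several consequences.

- C2 holds for any grid if all lines below $f$ have $R/X\ge1$. It also holds if all R/X ratios lie in $[t,\,2t/(1-t^2)]$ for some $t<1$, for example in $[1/2,4/3]$.
- C2 is one-sided. Resistive cables behind an inductive grid are harmless. The difficult case is inductive branches behind a resistive grid.
- The stages of [1] persist in the sense that each inverter is at its current limit, its maximum power, or both.
- Under C2, the set of pairs $(P,v)$ such that some feasible current gives powers $P$ and squared voltages at least $v$ is convex. This is a one-sided network counterpart of the convexity in [4], [5].
- A quasi-static, time-varying injection has a mean $I$ and a second moment $M$. Under C2, by (4), some steady state matches its mean powers with no larger RMS currents and no lower RMS voltages. So staying synchronized costs no voltage support.

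### C. Geometric Illustration

As in [6], [7], [11], we show that the Lagrangian has an essentially unique maximizer. Their arguments use the signs or the tree pattern of a dual matrix. A nodal current limit couples buses that are two lines apart, so that pattern is lost.

We instead summarize each subtree by a Hermitian form in its port voltage and port current. After normalization, its cross coefficient is a point in the plane. For a subtree with positive voltage weight, the form is strictly concave in the current exactly when this point is inside the unit circle.

A single inverter gives a point of $[-1,1]$. A parallel connection averages points and shrinks the result toward the origin. A line with loss angle $\delta$ moves the point in the direction $90^\circ+\delta$. The chord that leaves the point 1 in this direction meets the circle again at the angle $2\delta$.

Concavity can therefore be lost only at a polar angle of at least twice the smallest loss angle in the subtree. Under C2, the upstream impedance would push such a point farther out, which would make the Lagrangian unbounded.

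## V. Implementation

On a radial network with $N\ge2$, SDP can be written with $N-1$ blocks of size $3\times3$. This is the usual sparse decomposition, cf. [13].

Split the total current recursively into two parts, following the tree, until single inverters remain. For each split, keep the Gram matrix of the bus voltage and the two currents. Adjacent blocks must agree on the Gram matrix of their shared pair $(V,J)$, after the substitution $V\mapsto V+zJ$ along the intervening lines. At the source, impose $|V_0|^2=V_g^2$.

Positive semidefinite blocks that agree in this way can be realized by vectors, one new vector per split. Their Gram matrix gives $(I,M)$, so the two formulations are equivalent. Under C2 and for $\Phi_w$, the resulting $I$ is the current reference. No rounding is needed.

## VI. Numerical Example

Consider four equal units in a uniform star with

$$z=0.01+j0.1,\quad z_g=0.2+j0.1,\quad V_g=0.15,\quad \overline I^2=1.665,\quad \underline P=0,\quad \overline P=0.06165 .$$

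The grid has $R/X=2$, as in the simulations of [1]. C1 fails, because $\operatorname{Re}(1/Z)\approx2.50$ and $\operatorname{Re}(1/z)\approx0.99$.

The aggregated inverter operates in S3. With $R=\operatorname{Re}Z$, its voltage is

$$\frac{|Z|}{2R}\Big(V_g+\sqrt{V_g^2+4R\overline P}\Big)\approx0.2918 .$$

The true optimum of $\Phi_{\rm ms}$ has $U=0.15(1-j)$. Three units carry $i_k=(1-6j)U$ and the fourth carries $(1+6j)U$. All four are at both limits, but the fourth absorbs reactive power. Optimality is certified by identity (6) below, with $\mu=0.31$, $a=0.0039$, $\beta=0.05$ and $K=0.045$.

| Solution | Unit currents (pu) | Unit voltages (pu) | $\Phi_{\rm ms}$ |
|---|---|---|---|
| Aggregated | 0.725 | 0.292 (all four) | 0.0851 |
| Global optimum | 1.290 | 0.342 (three), 0.093 (one) | 0.0897 |

No line angle exceeds $45^\circ$ at this optimum.

The example also shows that the branch-flow second-order cone relaxation [8], [9] cannot replace SDP in Theorem 3. Average the squared voltages, squared currents and complex powers of the four units. By convexity, the result is feasible for the cone relaxation of the two-line path $z_g,z$ with one inverter. Its value is $0.0897$, whereas the true optimum on that path is $0.0851$.

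## VII. Conclusion

In the shunt-free steady-state model, globally optimal voltage support remains tractable on every path and on every radial network whose loss angles differ by at most a factor of two. Beyond this factor, identical units may have to act differently, and the problem is weakly NP-hard.

The hardness results concern objectives that involve all inverter voltages. We have not determined whether the threshold is larger for the PCC voltage alone, or how angle limits change it.

## Appendix A: Proofs of Theorems 1 and 2

Write $r=\operatorname{Re}z$, $R=\operatorname{Re}Z$, $v_k=|V_k|^2$ and $p_k=\operatorname{Re}(V_ki_k^*)$.

### A. Proof of Theorem 1, Part 1

One inverter behind $Z$ satisfies C2. By Appendix B, which is independent of this appendix, its optimum $i^\circ$ has multipliers $a\ge0$ and $\mu\in\mathbb R$ that satisfy complementary slackness. Moreover, $i^\circ$ is the unique maximizer of

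$$L_1(i)=|V_g+Zi|^2-a|i|^2-2\mu\operatorname{Re}\big((V_g+Zi)i^*\big).$$

Hence $a+2\mu R>|Z|^2$. Using $r\le R$ and C1,

$$a+2\mu r\ge\frac rR(a+2\mu R)>\frac rR|Z|^2\ge|z|^2 .$$

By (3), the Lagrangian of the star is

$$\sum_k m_k\big(v_k-a|i_k|^2-2\mu p_k\big)=L_1(J)-\big(a+2\mu r-|z|^2\big)\sum_k m_k|i_k-J|^2. \tag{5}$$

It is maximized by $i_k\equiv i^\circ$, so this point maximizes $\Phi_{\rm ms}$. It also maximizes $\Phi_{\min}$, because $\Phi_{\min}\le\Phi_{\rm ms}$ with equality there. ∎

### B. Construction When C1 Fails

The rest of this appendix uses only (3) and $\operatorname{Re}(1/Z)>\operatorname{Re}(1/z)>0$. In particular, $z_g$ need not lie in the first quadrant.

For $\mu>0$, put $a=|z|^2-2r\mu$, $c=\mu-z^*$ and

$$\beta=a+2\mu R-|Z|^2=2\operatorname{Re}(cz_g)-|z_g|^2 .$$

At $\mu=|z|^2/(2r)$ we have $a=0$ and $\beta>0$. Use this $\mu$ for $\Phi_{\min}$. For $\Phi_{\rm ms}$, use a slightly smaller $\mu$, so that $a>0$ and $\beta>0$.

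The last term of (5) now vanishes. Completing the square gives

$$\sum_k m_k\big(v_k-a|i_k|^2-2\mu p_k\big)=K-\beta|J-J^\circ|^2, \tag{6}$$

where $J^\circ=-(c-z_g^*)V_g/\beta$ and $K=V_g^2+\beta|J^\circ|^2$. The PCC voltage at $J=J^\circ$ is $U^\circ=(cz_g)^*V_g/\beta$, which is nonzero because $\beta>0$.

Introduce an invertible affine coordinate for a unit's current:

$$q(i)=\frac{i}{U^\circ}\quad\text{for }\Phi_{\rm ms},\qquad q(i)=-\frac{U^\circ+zi}{z^*U^\circ}\quad\text{for }\Phi_{\min}.$$

Put $q_k=q(i_k)$. In both cases, when $U=U^\circ$,

$$p_k=|U^\circ|^2\big(\operatorname{Re}q_k+r|q_k|^2\big). \tag{7}$$

Write $q(J^\circ)=\xi+j\eta$. Choose $\kappa>|\eta|$ such that $\theta:=\eta/\kappa$ is rational and $\xi+r\lambda>0$, where $\lambda:=\xi^2+\kappa^2$. Let $i^\pm$ be the currents with $q(i^\pm)=\xi\pm j\kappa$.

Set $\underline P=0$ and $\overline P=|U^\circ|^2(\xi+r\lambda)$. For $\Phi_{\rm ms}$, set $\overline I^2=|U^\circ|^2\lambda$. For $\Phi_{\min}$, take any $\overline I\ge\max|i^\pm|$. If the data are rational, $\mu$, $\kappa$, $\overline P$ and $\overline I^2$ can all be taken rational.

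With $B:=K+a\overline I^2+2\mu\overline P$, identity (6) becomes

$$B-\Phi_{\rm ms}=\beta|J-J^\circ|^2+\sum_k m_k\Big[a\big(\overline I^2-|i_k|^2\big)+2\mu\big(\overline P-p_k\big)\Big]. \tag{8}$$

Thus $B$ is an upper bound for the objective.

*Lemma 1:* If $\sum_k m_k\sigma_k=\theta$ for some signs $\sigma_k=\pm1$, the optimal value is $B$. Conversely, if a feasible point has value $B-D$ with $D\le1$, there are signs such that

$$\sum_k m_k\big|q_k-(\xi+j\sigma_k\kappa)\big|+\Big|\sum_k m_k\sigma_k-\theta\Big|\le C\sqrt D. \tag{9}$$

The constant $C$ is independent of $N$ and of the ratings.

*Proof:* Given such signs, put $i_k=i^{\sigma_k}$. Then $J=J^\circ$, the point is feasible by (7), and (8) gives $\Phi_{\rm ms}=B$. In the construction for $\Phi_{\min}$, all $v_k$ equal $|zU^\circ|^2\lambda$, so $\Phi_{\min}=B$ as well. Applying this to the two ratings $(1\pm\theta)/2$ shows that $B=|zU^\circ|^2\lambda$ in that construction.

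For the converse, the right side of (8) is at most $D$. Hence $J-J^\circ$ and $U-U^\circ$ are $O(\sqrt D)$, and $\sum_k m_k|p_k-\overline P|=O(D)$. There is one further estimate for each objective.

- For $\Phi_{\rm ms}$, (8) gives $\sum_k m_k\big||i_k|^2-\overline I^2\big|=O(D)$.
- For $\Phi_{\min}$, every $v_k$ is at least $B-D$ and their weighted mean is at most $B$. Hence $\sum_k m_k|v_k-B|\le2D$.

The currents are bounded, so replacing $U$ by $U^\circ$ changes each $v_k$ and $p_k$ by $O(\sqrt D)$. In both cases we obtain the first estimate below, and then the second from (7):

$$\sum_k m_k\big||q_k|^2-\lambda\big|=O(\sqrt D),\qquad \sum_k m_k|\operatorname{Re}q_k-\xi|=O(\sqrt D).$$

The $q_k$ are bounded, so $\sum_k m_k|(\operatorname{Im}q_k)^2-\kappa^2|=O(\sqrt D)$. Choose $\sigma_k$ with $\sigma_k\operatorname{Im}q_k\ge0$. Then

$$\kappa\,|\operatorname{Im}q_k-\sigma_k\kappa|\le|(\operatorname{Im}q_k)^2-\kappa^2|,$$

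which bounds the first term of (9). The bound on the second term follows from $\sum_k m_k\operatorname{Im}q_k=\operatorname{Im}q(J)=\eta+O(\sqrt D)$. ∎

### C. Proof of Theorem 1, Part 2

Take $N$ equal ratings, with $N(1+\theta)/2$ an integer. By Lemma 1, the optimal value is $B$. By (9) with $D=0$, every optimum has $i_k=i^{\sigma_k}$ with mean sign $\theta$. Since $|\theta|<1$, both signs occur. ∎

### D. Proof of Theorem 2

PARTITION asks whether given positive integers $n_k$, with sum $S$, admit signs with $\sum_k\sigma_kn_k=0$. It is NP-complete [14].

Fix a rational $\gamma>0$ with $2\gamma<1-|\theta|$, and with $\gamma<2|\theta|$ if $\theta\neq0$. Take the ratings $\gamma n_k/S$, together with two further ratings $(1-\gamma\pm\theta)/2$. The last two units contribute $\pm\theta$ or $\pm(1-\gamma)$ to $\sum_k m_k\sigma_k$. The others contribute at most $\gamma$ in absolute value.

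If a partition exists, the signed sum can equal $\theta$, and the optimal value is $B$. If none exists, every choice of signs misses $\theta$ by at least $\gamma/S$ or by a fixed positive constant. By (9), the optimal value is then at most $B-c_0/S^2$, for a fixed rational $c_0>0$. The tolerance $\varepsilon=c_0/(3S^2)$ separates the two cases and has polynomial length. ∎

## Appendix B: Proof of Theorem 3

### A. Preliminaries

Treat the source voltage as a complex variable $V_0$. For $w\ge0$ with $w\ne0$, $a_k\ge0$ and $\mu_k\in\mathbb R$, define the Hermitian form

$$L(V_0,I)=\sum_i w_i|V_i|^2-\sum_k\big(a_k|I_k|^2+2\mu_kP_k\big).$$

In Lemmas 2–4 we assume that $L(V_g,\cdot)$ is bounded above, with supremum $\nu V_g^2$. By homogeneity and continuity, $L(V_0,I)\le\nu|V_0|^2$ for all $(V_0,I)$.

The *local block* at bus $u$ consists of the inverters at $u$, if there are any. A *line block* at $u$ consists of a line to a child of $u$ and everything below that line. A *block* at $u$ is a nonempty union of these.

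Given $V_u=V$, let $F(V,J)$ be the supremum of the block's terms in $L$ over its inverter currents with sum $J$. Let $F_u$ be this function for the union of all blocks at $u$, plus $w_u|V|^2$. The line block of $e$ then has the function

$$G_e(V,J)=F_e(V+z_eJ,J).$$

Set all currents outside the block to zero and take $V_0=V-Z_uJ$. The remaining terms of $L$ are nonnegative voltage terms. So every block function at $u$, and also $F_u$, satisfies

$$F(V,J)\le\nu|V-Z_uJ|^2,\qquad\text{in particular}\qquad F(Z_u,1)\le0. \tag{10}$$

A finite partial supremum of a Hermitian form is attained and is again a Hermitian form (a generalized Schur complement). We can therefore write

$$F(V,J)=\alpha|V|^2-\beta|J|^2-2\operatorname{Re}(cVJ^*).$$

Taking all currents zero shows that $\alpha$ is at least the sum of the weights included in $F$. In particular, $\alpha\ge0$. When $\beta\ge0$, put $\Delta=\sqrt{\alpha\beta+|c|^2}$.

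A local block has $\beta\ge0$, as one sees by taking $V=0$. Its $c$ is real, because its terms are unchanged when $V$ and all currents are conjugated.

**Series rule.** If $F_e$ has coefficients $(\alpha,\beta,c)$, then $G_e$ has $(\alpha,\beta',c')$, where

$$c'=c-\alpha z_e^*,\qquad \beta'=\beta+2\operatorname{Re}(cz_e)-\alpha|z_e|^2,\qquad \alpha\beta'+|c'|^2=\alpha\beta+|c|^2. \tag{11}$$

**Parallel rule.** Merge two disjoint blocks at one bus, carrying the currents $J_1$ and $J-J_1$. The terms that depend on $J_1$ are

$$-(\beta_1+\beta_2)|J_1|^2+2\operatorname{Re}\big([\beta_2J-(c_1-c_2)V]J_1^*\big).$$

If $c_1\ne c_2$, finiteness forces $\beta_1+\beta_2>0$. Whenever $\beta_1+\beta_2>0$, the optimal split is unique. With $t_1=\beta_2/(\beta_1+\beta_2)$ and $t_2=1-t_1$, the merged block has

$$\alpha=\alpha_1+\alpha_2+\frac{|c_1-c_2|^2}{\beta_1+\beta_2},\qquad \beta=\frac{\beta_1\beta_2}{\beta_1+\beta_2},\qquad c=t_1c_1+t_2c_2. \tag{12}$$

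If also $\beta_1,\beta_2\ge0$, substitution gives $\Delta^2=t_1\Delta_1^2+t_2\Delta_2^2$. Hence

$$\Delta\ge t_1\Delta_1+t_2\Delta_2. \tag{13}$$

### B. Uniqueness of the Maximizing Voltages

The first lemma handles subtrees that carry no weight.

*Lemma 2:* If $F_e$ has $\alpha=0$, $\beta\ge0$ and real $c$, then $G_e$ has $c'=c$ and $\beta'>0$.

*Proof:* All weights at and below bus $e$ vanish, so some other bus $i$ has $w_i>0$. In the derivation of (10) with $(V,J)=(Z_e,1)$, that bus has the voltage $Z_{ie}\ne0$. The inequality is therefore strict, that is, $\beta+2c\operatorname{Re}Z_e>0$. With $t=r_e/\operatorname{Re}Z_e\in(0,1]$,

$$\beta'=\beta+2cr_e=(1-t)\beta+t(\beta+2c\operatorname{Re}Z_e)>0 .$$

The equality $c'=c$ follows from (11). ∎

For $\delta\in(0,90^\circ)$, call a form *$\delta$-regular* if $\beta\ge0$, $\operatorname{Im}c\ge0$, $c$ is real whenever $\alpha=0$, and

$$\operatorname{Re}c+\tan\delta\,\operatorname{Im}c\le\Delta. \tag{14}$$

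A $\delta$-regular form is also regular for every smaller angle. Local blocks are regular for every angle. Adding $w_u|V|^2$ preserves regularity. By (12) and (13), so does merging two $\delta$-regular blocks with $\beta_1+\beta_2>0$.

*Lemma 3:* Assume C2. Let $e$ be a line below $f$, and let $\delta$ be the smallest loss angle among $e$ and the lines below it. Then $G_e$ is $\delta$-regular and has $\beta'>0$.

*Proof:* We use induction from the terminal buses. The line blocks at bus $e$ are $\delta$-regular and have positive $\beta$. Merge them first, and then merge the local block if there is one. Every merge has $\beta_1+\beta_2>0$, so $F_e$ is $\delta$-regular. If its $\alpha$ is zero, Lemma 2 completes the step.

Suppose $\alpha>0$. By (11), $\operatorname{Im}c'=\operatorname{Im}c+\alpha x_e>0$, so $\psi:=\arg c'\in(0,180^\circ)$. Since $r_e\ge x_e\tan\delta$,

$$\operatorname{Re}c'+\tan\delta\,\operatorname{Im}c'\le\operatorname{Re}c+\tan\delta\,\operatorname{Im}c\le\Delta. \tag{15}$$

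Assume for contradiction that $\beta'\le0$. The last identity in (11) gives $\Delta\le|c'|$. Then (15) yields $\cos\psi+\tan\delta\sin\psi\le1$, that is,

$$\tan\delta\le\frac{1-\cos\psi}{\sin\psi}=\tan\frac\psi2 .$$

Let $u$ be the parent of $e$. By C2, $\psi\ge2\delta\ge\delta(Z_u)$. Therefore

$$\arg(c'Z_u)=\psi+90^\circ-\delta(Z_u)\in[90^\circ,270^\circ),$$

and so

$$G_e(Z_u,1)=\alpha|Z_u|^2-\beta'-2\operatorname{Re}(c'Z_u)>0 .$$

This contradicts (10), so $\beta'>0$. By (11), $G_e$ has the same $\Delta$ as $F_e$. Inequality (15) then shows that $G_e$ is $\delta$-regular. ∎

If $\mu=0$, Lemma 3 holds without C2. Local blocks then have $c=0$, and both rules preserve $\operatorname{Re}c\le0$ during the induction. This gives $\psi>90^\circ>\delta(Z_u)$ directly.

*Lemma 4:* Assume C2 or $\mu=0$. Then all maximizers of $L(V_g,\cdot)$ have the same bus voltages.

*Proof:* By Lemma 3, every merge at or below $f$ has $\beta_1+\beta_2>0$, and $F_f$ is regular for some angle. In particular, $F_f$ is of one of two types:

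- (i) $\alpha>0$ and $\operatorname{Im}c\ge0$;
- (ii) $\alpha=0$, $\beta\ge0$ and $c$ is real.

We carry this alternative along the path from $f$ to bus 1. Each step crosses one line, merges at most one local block, and adds a weight. The local block has $\beta_2\ge0$ and real $c_2$.

In type (i), crossing the line gives $\operatorname{Im}c'>0$, although $\beta'$ may be negative. If there is a local block, then $c'\ne c_2$, and so $\beta'+\beta_2>0$. By (12), the merged block has

$$\operatorname{Im}c=\frac{\beta_2\operatorname{Im}c'}{\beta'+\beta_2}\ge0 .$$

The result is again of type (i).

In type (ii), Lemma 2 gives $\beta'>0$, so again $\beta'+\beta_2>0$. The result has real $c$ and $\beta\ge0$, and is of type (i) or (ii).

At bus 1 we have $\alpha\ge\sum_i w_i>0$. Hence $G_1$ has $\operatorname{Im}c'>0$. Since $G_1(V_g,\cdot)$ is bounded above and $c'\ne0$, it must have $\beta'>0$. The maximizing total current is therefore unique.

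Every merge between blocks has a unique optimal split. Proceeding away from the source, all line currents and all bus voltages are determined. ∎

### C. Proof of Part 1

By Slater's condition, there are multipliers $a_k\ge0$ and $\mu_k$ such that every SDP optimum maximizes the affine extension of $L(V_g,\cdot)$ over the set $M\succeq II^H$. Here $2\mu_k$ is the multiplier of the upper power limit minus that of the lower limit. In particular, $L(V_g,\cdot)$ is bounded above.

Let $(I,M)$ be an SDP optimum, and write $M-II^H=\sum_{s=1}^Nd_sd_s^H$. The $2N$ vectors $I\pm\sqrt N d_s$ have mean $I$ and second moment $M$. The average of $L(V_g,\cdot)$ over them equals the maximum, so each of them is a maximizer.

By Lemma 4, these vectors have the same bus voltages. By (2), so does their mean $I$. With the voltages fixed, $P_k$ is linear in $I_k$. Consequently,

$$v_i(I)=v_i(I,M),\qquad P_k(I)=P_k(I,M),\qquad |I_k|^2\le M_{kk}. \tag{16}$$

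Thus $I$ is feasible for n-ODVS and attains the SDP value. This argument used the limits only through Slater's condition.

Every global optimum of n-ODVS is now an SDP optimum, so it maximizes the same $L(V_g,\cdot)$. Lemma 4 gives uniqueness of the voltages.

Finally, evaluate $L\le0$ at $V_0=0$, with $I_k=1$ and all other currents zero:

$$a_k+2\mu_k\operatorname{Re}Z_{b(k)}\ge\sum_i w_i|Z_{i,b(k)}|^2>0 .$$

So $a_k>0$ or $\mu_k>0$, and the corresponding limit binds. If the power limits are removed, then $\mu=0$, and Lemma 4 applies without C2. ∎

### D. Proof of Part 2

Fix $(I,M)$, put $\tilde v=v(I,M)$, and let $\epsilon>0$. Consider SDP with the squared current limits $M_{kk}+\epsilon$ and the power limits $P_k(I,M)\pm\epsilon$, whatever their signs. The given pair satisfies these limits strictly, so Slater's condition holds.

Over this compact convex set, maximize

$$-\sum_{i=1}^n\exp\big((\tilde v_i-v_i)/\epsilon\big).$$

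The given pair has the value $-n$. So a maximizer has $v_i\ge\tilde v_i-\epsilon\ln n$ for all $i$.

By first-order optimality, this maximizer also maximizes $\Phi_w$, where $w>0$ is the gradient of the objective at that point. By (16), it yields a current vector $I^\epsilon$ that satisfies the perturbed limits and the same voltage bounds. These vectors remain bounded as $\epsilon\to0$, and any limit point satisfies (4). ∎

## Appendix C: Proof of Theorem 4

**Tractable cases.** C2 is void on a path. On a radial network, $Z_u$ is a sum of line impedances, so $\delta(Z_u)\le\delta_+$. Thus $\delta_+\le2\delta_-$ implies C2. By Theorem 3, it suffices to compute the SDP value.

The ellipsoid method maximizes a linear function, or the minimum of a given list of them, within $\varepsilon$ in polynomial time over any convex body with a polynomial separation oracle and given inner and outer balls [15]. Here the current limits give the outer ball. A ball around the strictly feasible point of Section IV-A, with a radius of polynomial bit length, gives the inner one.

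**Radial networks with $\delta_+>2\delta_-$.** Choose rational impedances $z$ and $\hat z$ with loss angles in $[\delta_-,\delta_+]$ and $\delta(\hat z)>2\delta(z)$. Then

$$\frac{d}{dt}\operatorname{Re}\frac1{z+t\hat z}\Big|_{t=0}=-\operatorname{Re}\frac{\hat z}{z^2}=\frac{|\hat z|}{|z|^2}\sin\big(\delta(\hat z)-2\delta(z)\big)>0 .$$

So $z_g=t\hat z$ violates C1 for a small rational $t>0$, and Theorem 2 applies.

**Meshed networks with $\delta_+>\delta_-$.** Choose rational impedances $z_a$ and $z_b$ with different loss angles in the interval. From positive multiples of them, we build a network whose inverter voltages obey (3) with C1 violated.

The grid impedance is $t^2z_b$. A hub bus $H$, without an inverter, is joined to the PCC by $tz_b$. Each unit is placed at the end of its own ladder of $\ell$ buses, which starts at $H$. Bus $s$ of the ladder is joined to the preceding bus by $T^{2s}z_a/m_k$, and to the PCC by $T^{2s-1}z_b/m_k$.

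Let $V_{\rm p}$ be the PCC voltage and put $E=V_H-V_{\rm p}$. By linearity and reciprocity, there are constants $h,y,z$, independent of $m_k$, such that

$$V_k=V_{\rm p}+hE+zi_k$$

and ladder $k$ delivers the current $m_k(hi_k-yE)$ to the hub. The current balance at the hub is $hJ-yE=E/(tz_b)$. Also, $V_{\rm p}=V_g+t^2z_bJ$. So (3) holds with $U=V_{\rm p}+hE$ and

$$z_g=t^2z_b+\frac{h^2}{y+1/(tz_b)}=t\,h^2z_b+O(t^2).$$

Apply Thévenin's theorem along the ladder with $m_k=1$. As $T\to\infty$, the output impedance after stage $s$ is asymptotic to $T^{2s-1}z_b$. Each stage multiplies the open-circuit voltage by a factor asymptotic to $z_b/(Tz_a)$. Therefore

$$z\sim T^{2\ell-1}z_b,\qquad h\sim\Big(\frac{z_b}{Tz_a}\Big)^{\ell},\qquad \arg\frac{h^2z_b}{z^2}\to2\ell\arg\frac{z_b}{z_a}-\arg z_b .$$

The step $2\arg(z_b/z_a)$ is nonzero and less than $180^\circ$ in absolute value. So some $\ell\ge1$ gives a limiting angle with negative cosine. Fix this $\ell$. Then fix an integer $T$ so large that $\operatorname{Re}z>0$ and $\operatorname{Re}(h^2z_b/z^2)<0$.

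Since

$$\frac1{z+z_g}=\frac1z-t\,\frac{h^2z_b}{z^2}+O(t^2),$$

a small rational $t>0$ gives $\operatorname{Re}(1/(z+z_g))>\operatorname{Re}(1/z)>0$. All these constants are rational and independent of the ratings. The reduction of Appendix A therefore applies unchanged. ∎
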